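\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\bbA{\mathbb A}
\newcommand\cJ{\mathcal J}
\newcommand\cE{\mathcal E}
\newcommand\cD{\mathcal D}
\newcommand\cX{\mathcal X}
\newcommand\cY{\mathcal Y}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\LARGE \bf Does partial altruism admit an equilibrium?:\\
Generic Nonexistence near Linear Quadratic Mixed Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed mean field games describe populations in which every agent is partly altruistic, or in which only some agents cooperate. Dayan{\i}kl{\i} and Lauri\`ere introduced both models in a scalar linear quadratic setting, with the population mean in the drift, and gave conditions for an equilibrium to exist. We determine how much regularity existence requires when the cost attached to the population mean is perturbed. Fix any coefficients, initial distributions and horizon, and any $\gamma<1$. For a Baire generic time-dependent perturbation in the $C^{1,\gamma}$ closure of the smooth compactly supported functions, neither model has an equilibrium at any intermediate level of cooperation. The two pure regimes always have one. The threshold is sharp, since a unique equilibrium survives perturbations whose gradient has a small Lipschitz constant. For time-independent perturbations, we prove that an equilibrium forces the cost to have half a derivative, in a Besov sense, wherever the mean is moving. This exponent is also sharp. As a consequence, a single Weierstrass function excludes equilibria for almost every initial mean, simultaneously for all coefficients, horizons and intermediate levels of cooperation.
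\end{abstract}

\section{Introduction}

In a mean field game (MFG), an agent treats the distribution of the population as given. In mean field control (MFC), the agents choose this distribution together~\cite{CD}. Existence is robust in both settings. MFG equilibria exist under continuity and growth assumptions together with a convexity condition in the control~\cite{Lacker}, and MFC is a minimization problem to which compactness methods apply.

Motivated by the tragedy of the commons, Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL24} introduced two models between these regimes. In the \textit{mixed individual} model, each agent is selfish with weight $\lambda$ and altruistic with weight $1-\lambda$. In the \textit{mixed population} model, a proportion $p$ of the agents is selfish and the others cooperate. Every agent pays a cost $\frac{c_\mu}{2}\bar X_t^2$ for the state of the commons, where $\bar X_t$ is the population mean. They give existence results for these linear quadratic (LQ) models and propose models beyond the LQ structure as future work. As they observe, the cost of the commons does not affect the decision of a selfish agent. Changing it therefore leaves the MFG equilibrium intact, and a bounded continuous change leaves the MFC problem solvable. One may expect the intermediate regimes to be equally robust.

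We show that they are not. We keep the scalar models of~\cite{DL24}, including their non-zero mean field coefficient in the drift, and add a bounded term $\varphi(t,\bar X_t)$ to the cost of the commons. Our results are as follows.
\begin{itemize}
\item Fix the data and a concave modulus of continuity $\omega$ that is weaker than Lipschitz. For a generic $\varphi$ in the $C^{1,\omega}$ closure of the smooth compactly supported functions, there is no equilibrium for any $\lambda\in(0,1)$, respectively any $p\in(0,1)$ (Theorem~\ref{the:generic}). This holds however short the horizon is.
\item The Lipschitz modulus is the threshold. A unique LQ equilibrium persists if $\partial_x\varphi$ has a small Lipschitz constant (Proposition~\ref{prop:exist}).
\item If $\varphi$ does not depend on time, it must have Besov regularity $B^{1/2}_{2,\infty}$ near every level that an equilibrium mean crosses with non-zero speed (Theorem~\ref{the:half}). This lower bound on regularity is attained in the mixed individual model (Proposition~\ref{prop:sharp}). It yields an explicit $\varphi$ that excludes equilibria at all intermediate levels and for all data, apart from a null set of initial means (Theorem~\ref{the:universal}).
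\end{itemize}
One deviation is behind all the negative results. A player who controls her own mean can replay the path of the population slightly earlier or later. She then visits the same levels, so the roughness of a time-independent cost does not penalize her. She does, however, change the correlation between her velocity and the drift imposed by the population. When the cost is rough, one of the two time shifts is profitable.

The closest works are~\cite{DL24} and its sequel~\cite{DL25}. The latter formulates nonlinear mixed models, characterizes their equilibria by forward-backward equations under technical assumptions, and treats existence for a particular fisheries model. In~\cite{CDS}, existence and uniqueness are proved in small time for another LQ mixed individual model. The related mean field control games were introduced in~\cite{Angiuli}, and~\cite{CLSY} gives necessary conditions for their equilibria in general and a sufficient condition in the LQ case. Other interpolations between MFG and MFC are studied in~\cite{CDDL}. It is classical that non-convex objectives can destroy pure equilibria~\cite{RS}, and particular MFGs without solutions appear in~\cite{Lacker,BN}; the second of these papers also studies generic properties of first order MFGs. To our knowledge, neither generic nonexistence in mixed MFGs nor a regularity bound on the cost forced by the existence of an equilibrium has been obtained before. Two of our tools are classical: inner variations~\cite{BGH} and transversality for Fredholm maps~\cite{Smale}.

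Section~\ref{sec:models} presents the models. In Section~\ref{sec:main}, we first reduce both of them to the same variational problem and give the existence results. We then prove the regularity bound and deduce generic nonexistence from it.

\section{Mean field version}
\label{sec:models}

We fix a horizon $T>0$. States and controls are real-valued, $\bbA$ is the set of square integrable progressively measurable controls, and initial distributions have finite second moments. As in~\cite{DL24}, all the drift coefficients $b$ are non-zero constants and all the cost coefficients $c$ are positive constants. We refer to the horizon, the coefficients and the initial distributions as the \textit{data}. A \textit{perturbation} is a bounded continuous function $\varphi:[0,T]\times\RR\to\RR$. The models of~\cite{DL24} correspond to $\varphi=0$.

\subsection{Mixed individual}

Let $\lambda\in[0,1]$ and $\Phi(t,x)=\frac{c_\mu}{2}x^2+\varphi(t,x)$. Given a deterministic population mean $m$, the representative agent has the dynamics
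\begin{align*}
dX_t={}&\big(b_\alpha\alpha_t+b_XX_t\\
&+b_\mu(\lambda m(t)+(1-\lambda)\EE[X_t])\big)dt+\sigma dW_t,
\end{align*}
with $X_0\sim\mu_0$, and the cost
\begin{align*}
J(\alpha;m)=\EE\Big[&\int_0^T\Big(\frac{c_\alpha}{2}\alpha_t^2+\frac{c_X}{2}X_t^2+\lambda\Phi(t,m(t))\\
&+(1-\lambda)\Phi(t,\EE[X_t])\Big)dt+\frac{c_T}{2}X_T^2\Big].
\end{align*}
Thus $\lambda=1$ is an MFG and $\lambda=0$ is an MFC problem.

\begin{definition}[Mixed individual equilibrium]
A pair $(\hat\alpha,m)$ is an equilibrium if $\hat\alpha$ minimizes $J(\cdot;m)$ over $\bbA$ and the corresponding state satisfies $\EE[X_t]=m(t)$ for all $t\in[0,T]$.
\end{definition}

\subsection{Mixed population}

Let $p\in[0,1]$ be the proportion of non-cooperative agents. For $G\in\{{\rm NC},{\rm C}\}$, let $\Phi^G(t,x)=\frac12c^G_\mu x^2+\varphi(t,x)$. The representative agent of group $G$ has the dynamics
\begin{equation*}
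dX^G_t=\big(b^G_\alpha\alpha^G_t+b^G_XX^G_t+b^G_\mu m(t)\big)dt+\sigma^GdW^G_t,
\end{equation*}
with $X^G_0\sim\mu^G_0$, and the cost
\begin{align*}
\EE\Big[\int_0^T\Big(&\frac{c^G_\alpha}{2}(\alpha^G_t)^2+\frac{c^G_X}{2}(X^G_t)^2\\
&+\Phi^G(t,m(t))\Big)dt+\frac{c^G_T}{2}(X^G_T)^2\Big].
\end{align*}
The \textbf{non-cooperative} agent takes $m=p\bar X^{\rm NC}+(1-p)\bar X^{\rm C}$ as given. The \textbf{cooperative} agent takes only $\bar X^{\rm NC}$ as given, and uses $m(t)=p\bar X^{\rm NC}_t+(1-p)\EE[X^{\rm C}_t]$ in her dynamics and her cost.

\begin{definition}[Mixed population equilibrium]
Controls $\hat\alpha^{\rm NC},\hat\alpha^{\rm C}\in\bbA$ and mean fields $\bar X^{\rm NC},\bar X^{\rm C}$ form an equilibrium if each control is optimal for its problem and $\bar X^G_t=\EE[X^G_t]$ for both groups and all $t\in[0,T]$.
\end{definition}

\section{Main results}
\label{sec:main}

We treat the two models together, and statements apply to both unless one is specified. We write $s$ for $\lambda$ or $p$, and $\theta=1-s$. The initial mean of the whole population is denoted by $\bar\mu(s)$. It is constant in the first model and affine in $s$ in the second. We write $H^j$ for the Sobolev space $H^j(0,T)$, and we equip $H=\{v\in H^1:v(0)=0\}$ with the inner product $\langle u,v\rangle=\int_0^T\dot u\dot v\,dt$. For integers $n\ge2$, we set
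\begin{align*}
\cE&=\{(s,m)\in(0,1)\times H^1:m(0)=\bar\mu(s)\},\\
\cE_n&=\{(s,m)\in\cE:\tfrac1n\le s\le1-\tfrac1n,\ \|m\|_{H^1}\le n\}.
\end{align*}
The set $\cE$ is open in a closed affine subspace of $\RR\times H^1$. Finally, $\cD$ is the set of smooth functions on $[0,T]\times\RR$ that vanish for large $|x|$.

\subsection{Characterization of equilibria}

\begin{proposition}[Variational characterization]
\label{prop:reduce}
For $s\in(0,1)$, there are numbers $\kappa_s>0$, $\beta_s\neq0$, $\nu_s$, $d_s$ and a map $S_s$, all smooth in $s$ and independent of $\varphi$, with the following properties.
\begin{itemize}
\item[i.] We have $\partial_s\kappa_s\ne0$, and $S_s:H^j\to H^{j+1}$ is continuous and affine for every $j\ge1$.
\item[ii.] Equilibria correspond bijectively, through the mean of the whole population, to the paths $m$ such that $(s,m)\in\cE$ and $m$ minimizes over $z\in m+H$
\begin{equation}
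\label{eq:reduced}
\begin{aligned}
\cJ^\varphi_s(z;m)={}&\int_0^T\Big(\frac{\kappa_s}{2}\dot z^2+(\beta_sm+S_s[m])\dot z\\
&+\frac{\nu_s}{2}z^2+\varphi(t,z)\Big)dt+\frac{d_s}{2}z(T)^2.
\end{aligned}
\end{equation}
\item[iii.] The Hessian of $\cJ^0_s(\cdot;m)$ is coercive on $H$.
\end{itemize}
\end{proposition}

\begin{proof}
As usual in LQ mean field problems, we split each control and each state into its mean and its centered part. The cost splits accordingly. The centered part is a strictly convex and coercive quadratic problem that involves neither $m$ nor $\varphi$, so it has a unique minimizer. Since $b_\alpha\neq0$, choosing the mean control amounts to choosing the mean state in $H^1$ with the prescribed initial value.

\textbf{Mixed individual.} Let $z(t)=\EE[X_t]$, $k=b_\alpha^2/c_\alpha$, $a=b_X+\theta b_\mu$ and $f=sb_\mu m$. Up to terms independent of $z$, the cost of the mean is
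\begin{equation}
\label{eq:mi}
\begin{aligned}
\int_0^T\Big(\frac{(\dot z-az-f)^2}{2k}&+\frac{c_X}{2}z^2+\theta\Phi(t,z)\Big)dt\\
&+\frac{c_T}{2}z(T)^2.
\end{aligned}
\end{equation}
We divide by $\theta$, and set $\kappa_s=1/(k\theta)$ and $\beta_s=-sb_\mu\kappa_s$.

\textbf{Mixed population.} Let $k^G=(b^G_\alpha)^2/c^G_\alpha$. Given $m$, the non-cooperative agent solves a strictly convex and coercive quadratic problem. Her optimal mean state $x$ is given by the unique solution of its optimality system
\begin{align*}
\dot x&=b^{\rm NC}_Xx+b^{\rm NC}_\mu m-k^{\rm NC}y,&x(0)&=\EE[X^{\rm NC}_0],\\
\dot y&=-b^{\rm NC}_Xy-c^{\rm NC}_Xx,&y(T)&=c^{\rm NC}_Tx(T).
\end{align*}
The maps $m\mapsto x$ and $m\mapsto y$ are continuous and affine from $H^j$ to $H^{j+1}$. Given $x$, the cooperative agent chooses $z=sx+\theta\EE[X^{\rm C}]$. The cost of her mean, multiplied by $\theta^2$, is
\begin{equation}
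\label{eq:mp}
\begin{aligned}
\int_0^T\Big(&\frac{(\dot z-az-f)^2}{2k^{\rm C}}+\frac{c^{\rm C}_X}{2}(z-sx)^2\\
&+\theta^2\Phi^{\rm C}(t,z)\Big)dt+\frac{c^{\rm C}_T}{2}(z(T)-sx(T))^2,
\end{aligned}
\end{equation}
where now $a=b^{\rm C}_X+\theta b^{\rm C}_\mu$ and
\begin{align*}
f&=s(\dot x-b^{\rm C}_Xx)\\
&=sb^{\rm NC}_\mu m+s\big((b^{\rm NC}_X-b^{\rm C}_X)x-k^{\rm NC}y\big).
\end{align*}
The equilibrium condition is that $z=m$ is optimal. We divide by $\theta^2$, and set $\kappa_s=1/(k^{\rm C}\theta^2)$ and $\beta_s=-sb^{\rm NC}_\mu\kappa_s$.

In both cases we expand the squares. The term $z\dot z$ integrates to a boundary term. Since $z(0)$ is fixed, a linear term $\int_0^T\ell z\,dt+\ell_0z(T)$ equals $\int_0^T(\ell_0+\int_t^T\ell)\dot z\,dt$ up to a constant. This gives~\eqref{eq:reduced} and i. Finally, the Hessian is at least $\kappa_s\int_0^T(\dot v-av)^2dt$, which is coercive on $H$ by Gr\"onwall's inequality.
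\end{proof}

We also call a pair $e=(s,m)$ as in ii.\ an equilibrium. When $\partial_x\varphi$ is continuous, let $F^\varphi(s,m)\in H$ be the gradient of $v\mapsto\cJ^\varphi_s(m+v;m)$ at $v=0$. It is defined on all of $(0,1)\times H^1$ by
\begin{equation}
\label{eq:F}
\begin{aligned}
\frac{d}{dt}F^\varphi(s,m)={}&\kappa_s\dot m+\beta_sm+S_s[m]+d_sm(T)\\
&+\int_t^T\big(\nu_sm(u)+\partial_x\varphi(u,m(u))\big)du.
\end{aligned}
\end{equation}
For $\varphi\in\cD$, this map is smooth, and $F^\varphi(s,m)-\kappa_s(m-m(0))$ is bounded in $H^2$ on each $\cE_n$. Its differential along $H$ is $\kappa_s\,{\rm Id}$ plus a compact operator. Hence:
\begin{itemize}
\item[(P1)] The differential of $F^\varphi$ on $\cE$ is Fredholm of index one.
\item[(P2)] If $e_j\in\cE_n$ and $F^\varphi(e_j)$ converges, then $(e_j)$ has a subsequence that converges in norm.
\end{itemize}
The partial derivative $\partial_sF^\varphi$, taken at fixed $m\in H^1$, does not depend on $\varphi$. It also satisfies (P1) and (P2), because $\partial_s\kappa_s\neq0$.

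\begin{lemma}[Uniformly small changes of the cost]
\label{lem:closed}
Fix $n\ge2$.
\begin{itemize}
\item[i.] The set of perturbations that admit an equilibrium in $\cE_n$ is closed for the uniform norm.
\item[ii.] Let $\varphi\in\cD$. There is a constant $C$ such that, for every perturbation $\psi$, every equilibrium $(s,m)$ for $\varphi+\psi$ with $\frac1n\le s\le1-\frac1n$ satisfies $\|F^\varphi(s,m)\|^2\le C\|\psi\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
i. Let $\varphi_j\to\varphi$ uniformly, and let $(s_j,m_j)\in\cE_n$ be an equilibrium for $\varphi_j$. Along a subsequence, $s_j\to s$, and $m_j\to m$ uniformly and weakly in $H^1$, with $(s,m)\in\cE_n$. The coefficient $\beta_{s_j}m_j+S_{s_j}[m_j]$ then converges in $L^2$ to $\beta_sm+S_s[m]$. For $v\in H$, we compare $m_j$ with $m+v+m_j(0)-m(0)$. Weak lower semicontinuity gives $\cJ^\varphi_s(m;m)\le\cJ^\varphi_s(m+v;m)$.

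ii. Let $M$ bound the Hessian of $\cJ^\varphi_s(\cdot;m)$, uniformly in $m$ and in the stated range of $s$. For $v\in H$, optimality gives
\[
0\le\langle F^\varphi(s,m),v\rangle+\tfrac M2\|v\|^2+2T\|\psi\|_\infty.
\]
We conclude by taking $v=-F^\varphi(s,m)/M$.
\end{proof}

\subsection{Existence}

The next result is elementary, and we include it to show that the later ones are sharp. For $\varphi=0$, part ii.\ reduces to the classical solvability of a scalar Riccati equation, as in~\cite{BSYY}. It needs no condition on the coefficients beyond those of Section~\ref{sec:models}.

\begin{proposition}[Existence \& uniqueness]
\label{prop:exist}
Let $\varphi$ be a perturbation. In ii.\ and iii., assume also that $\partial_x\varphi$ is continuous and is $L$-Lipschitz in $x$.
\begin{itemize}
\item[i.] For $s\in\{0,1\}$, an equilibrium exists.
\item[ii.] If $L\le c_\mu$, the mixed individual model has a unique equilibrium for every $\lambda\in[0,1]$.
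\item[iii.] Let $p\in(0,1)$. If the unperturbed mixed population model has a unique equilibrium, so does the perturbed model when $L$ is small enough.
\end{itemize}
\end{proposition}

\begin{proof}
We start with ii. The reduction to~\eqref{eq:mi} holds for all $\lambda\in[0,1]$, and~\eqref{eq:mi} is convex in $z$. Hence $m$ is an equilibrium mean if and only if $m(0)=\bar\mu(\lambda)$ and, for some $y$,
\begin{align*}
\dot m&=(b_X+b_\mu)m-ky,\\
\dot y&=-ay-c_Xm-\theta\partial_x\Phi(t,m),\qquad y(T)=c_Tm(T).
\end{align*}
We solve this Lipschitz system backward from $m(T)=\xi$. The difference $(\Delta m,\Delta y)$ of the solutions for $\xi>\xi'$ solves, in reversed time, a linear system with bounded coefficients and non-negative off-diagonal entries. Both components therefore stay non-negative, and $\Delta m(0)\ge e^{-(b_X+b_\mu)T}(\xi-\xi')$. Thus the continuous map $\xi\mapsto m(0)$ is a bijection of $\RR$.

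For iii., the unperturbed equilibria are the zeros of the affine map $F^0(s,\cdot)$ on $\bar\mu(s)+H$. Its linear part is injective by assumption, hence invertible by the Fredholm alternative. The Lipschitz constant of $F^\varphi-F^0$ is $O(L)$. For small $L$, the contraction principle shows that $F^\varphi(s,\cdot)$ has a unique zero, and $\cJ^\varphi_s(\cdot;m)$ is convex by Proposition~\ref{prop:reduce}.iii.

For i., suppose first that $s=1$. Then no agent influences the argument of $\varphi$, and the non-cooperative agents have an equilibrium by ii.\ with $\varphi=0$. In the second model, the cooperative agent then solves a strictly convex and coercive quadratic problem. If $s=0$, then~\eqref{eq:mi} and~\eqref{eq:mp} do not depend on $m$. They are coercive and weakly lower semicontinuous, so they have minimizers. In the second model, the non-cooperative agent then takes her best response.
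\end{proof}

\subsection{A lower bound on the regularity of the cost}

For a continuous function $V$, a bounded interval $\Omega$ and $r>0$, let
\[
Q_\Omega(V;r)=\iint_{x,y\in\Omega,\ |x-y|\le r}|V(x)-V(y)|^2\,dx\,dy.
\]
All intervals below have non-empty interior. The condition $Q_\Omega(V;r)=O(r^2)$ as $r\to0$ is the averaged form of $V\in B^{1/2}_{2,\infty}(\Omega)$. It holds, for example, if $V$ is $\frac12$-H\"older. We state the key lemma with time-dependent coefficients, as needed in Section~\ref{sec:generic}.

\begin{lemma}[Time shifts]
\label{lem:shift}
Let $I$ be a bounded open interval. Let $\kappa>0$ and $\beta\ne0$ be smooth functions on $\bar I$, let $S\in H^2(I)$, let $g$ be smooth on $\bar I\times\RR$, and let $V:\RR\to\RR$ be continuous. Suppose that $w\in H^1(I)$ minimizes
\[
E(z)=\int_I\Big(\frac\kappa2\dot z^2+(\beta w+S)\dot z+g(t,z)+V(z)\Big)dt
\]
among the $z\in H^1(I)$ such that $z-w$ has compact support in $I$. Then $w\in C^1(I)$. Moreover, if $\dot w(t_0)\ne0$, then $Q_\Omega(V;r)=O(r^2)$ for some open interval $\Omega$ containing $w(t_0)$.
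\end{lemma}

\begin{proof}
\textbf{Step 1: inner variations.} Put $\rho=\beta w$. For $\chi\in C_c^\infty(I)$ and small $|\tau|$, the map $h_\tau(t)=t+\tau\chi(t)$ is a diffeomorphism of $I$, and $z_\tau=w\circ h_\tau^{-1}$ is a competitor. Changing variables gives
\begin{align*}
E(z_\tau)=\int_I\Big(&\frac{\kappa(h_\tau)\dot w^2}{2(1+\tau\dot\chi)}+(\rho+S)(h_\tau)\,\dot w\\
&+\big(g(h_\tau,w)+V(w)\big)(1+\tau\dot\chi)\Big)dt.
\end{align*}
Every term except the one containing $\rho$ has a first order expansion in $\tau$ with remainder $O(\tau^2)$. For the term containing $S$, this uses $\ddot S\in L^2$. Thus
\[
E(z_\tau)-E(w)=\tau\int_I(\ell\chi-\mathcal H\dot\chi)dt+D(\tau)+O(\tau^2),
\]
where
\begin{align*}
\mathcal H&=\tfrac12\kappa\dot w^2-g(t,w)-V(w),\\
\ell&=\tfrac12\dot\kappa\dot w^2+(\dot\rho+\dot S)\dot w+\partial_tg(t,w),\\
D(\tau)&=\int_I\dot w(t)\int_t^{h_\tau(t)}(\dot\rho(u)-\dot\rho(t))\,du\,dt.
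\end{align*}
We can write $D(\tau)=\int_0^\tau\int_I\chi\dot w\,(\dot\rho\circ h_r-\dot\rho)\,dt\,dr$, and $\dot\rho\circ h_r\to\dot\rho$ in $L^2$ as $r\to0$. Hence $D(\tau)=o(\tau)$. Minimality forces the linear term to vanish for every $\chi$. It follows that $\dot{\mathcal H}=-\ell$ in the sense of distributions, and that
\begin{equation}
\label{eq:D}
D(\tau)\ge-C\tau^2\qquad\text{for small $\tau$ of either sign.}
\end{equation}
Since $\ell\in L^1$, the function $\mathcal H$ is continuous, so $|\dot w|$ agrees almost everywhere with a continuous function $q$. Then $\ell$ is locally bounded and $\mathcal H$ is locally Lipschitz.

\textbf{Step 2: continuity of $\dot w$.} We replace $w$ on $[t,t+h]$ by its chord, whose slope we denote by $\bar v(t,h)$. The function $\dot w$ is locally bounded, the functions $\kappa,\rho,S,g,V$ are continuous, and $\dot w-\bar v$ has mean zero on $[t,t+h]$. Therefore minimality gives
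\[
\frac{\kappa(t)}{2}\int_t^{t+h}(\dot w(u)-\bar v(t,h))^2du\le o(h),
\]
locally uniformly in $t$. Hence $|\bar v(t,h)|\to q(t)$ locally uniformly as $h\to0$. On a compact interval where $q>0$, the continuous function $\bar v(t,h)$ does not vanish for small $h$, so it has a constant sign. Thus $\dot w=q$ or $\dot w=-q$ throughout each component of $\{q>0\}$. This proves that $w\in C^1(I)$.

\textbf{Step 3: the sign of $D$.} Write $v=\dot w$ and suppose that $v(t_0)\neq0$. We take $\chi\ge0$ supported in a small interval on which $v\ne0$, with $\chi=1$ on an open interval $I'$ containing $t_0$. Since $\dot\rho=\beta v+\dot\beta w$, we have locally
\[
\dot\rho(u)-\dot\rho(t)=\beta(t)(v(u)-v(t))+O(|u-t|).
\]
We insert this in $D(\tau)$ and use the identity
\[
2v(t)(v(u)-v(t))=v(u)^2-v(t)^2-(v(u)-v(t))^2.
\]
The contribution of $v(u)^2-v(t)^2$ to $2D(\tau)$ is
\[
\int_0^\tau\int_I\beta\chi\,(v^2\circ h_r-v^2)\,dt\,dr.
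\]
This is $O(\tau^2)$, because
\[
\int_I\beta\chi\,(v^2\circ h_r)\,dt=\int_Iv^2\cdot\big((\beta\chi/\dot h_r)\circ h_r^{-1}\big)dt
\]
is a Lipschitz function of $r$. We conclude that
\[
2D(\tau)=-\int_I\beta(t)\int_t^{h_\tau(t)}(v(u)-v(t))^2du\,dt+O(\tau^2).
\]
We now choose $\tau$ with the sign of $\beta$. By~\eqref{eq:D} and symmetry in $(t,u)$,
\begin{equation}
\label{eq:besov}
Q_{I'}(v;|\tau|)\le C\tau^2.
\end{equation}
Finally, $V(w)=\frac12\kappa v^2-g(t,w)-\mathcal H$, so for $t,u\in I'$,
\[
|V(w(u))-V(w(t))|\le C|v(u)-v(t)|+C|u-t|.
\]
The map $w$ is bi-Lipschitz from $I'$ onto $\Omega=w(I')$. The claim follows from~\eqref{eq:besov} by changing variables.
\end{proof}

\begin{theorem}[Half a derivative is necessary]
\label{the:half}
Let the perturbation $\varphi=\varphi(x)$ be independent of time, and let $m$ be the population mean at an equilibrium with $s\in(0,1)$. Then $m\in C^1(0,T)$. For every $t\in(0,T)$ with $\dot m(t)\neq0$, there is an open interval $\Omega$ containing $m(t)$ such that $Q_\Omega(\varphi;r)=O(r^2)$.
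\end{theorem}

\begin{proof}
Since $\beta_s\ne0$ and $S_s[m]\in H^2$, Lemma~\ref{lem:shift} applies to~\eqref{eq:reduced} with $w=m$ and $V=\varphi$.
\end{proof}

To construct examples, we use the Weierstrass functions
\[
V_\gamma(x)=\sum_{j\ge0}2^{-\gamma j}\cos(2^jx),\qquad0<\gamma\le\tfrac12.
\]
They are $2\pi$-periodic and $\gamma$-H\"older~\cite{Hardy}. We need the following standard lower bound.

\begin{lemma}[Roughness of $V_\gamma$]
\label{lem:weier}
There is $c_\gamma>0$ such that the oscillation of $V_\gamma$ on any interval $\Omega$ of length $l\le1$ is at least $c_\gamma l^\gamma$. Moreover, $\liminf_{r\to0}r^{-1-2\gamma}Q_\Omega(V_\gamma;r)>0$.
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the initial subinterval of $\Omega$ of length $2\pi2^{-i}\in(l/4,l/2]$, with $i$ an integer. Let $0<h\le\varepsilon l$, and choose the integer $N$ with $\pi/2<2^Nh\le\pi$. For small $\varepsilon$, we have $N\ge i$ and $\Omega_0+h\subset\Omega$. The terms with $j\ge i$ have period $|\Omega_0|$. By Parseval's identity, the increment of their sum between $x$ and $x+h$ has mean square over $\Omega_0$ equal to
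\[
2\sum_{j\ge i}2^{-2\gamma j}\sin^2(2^{j-1}h)\ge2^{-2\gamma N}\ge(h/\pi)^{2\gamma}.
\]
The increment of the remaining terms is at most $Ch2^{(1-\gamma)i}\le C'\varepsilon^{1-\gamma}h^\gamma$. For a small $\varepsilon$ depending only on $\gamma$, the root mean square of $V_\gamma(\cdot+h)-V_\gamma$ over $\Omega_0$ is thus at least $\frac12(h/\pi)^\gamma$. Taking $h=\varepsilon l$ gives the first claim, and integrating over $h\in(0,r)$ gives the second.
\end{proof}

\begin{theorem}[One example for all coefficients]
\label{the:universal}
For every $\gamma\in(0,\frac12)$, there is a Lebesgue null set $\mathcal N\subset\RR$ with the following property. For any data, any $\eta>0$ and any $s\in(0,1)$ with $\bar\mu(s)\notin\mathcal N$, the model with $\varphi=\eta V_\gamma$ has no equilibrium.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weier}, the bound $Q_\Omega(\varphi;r)=O(r^2)$ fails on every interval. By Theorem~\ref{the:half}, an equilibrium mean must therefore be constant, equal to $x_0=\bar\mu(s)$. We compare it with the path that moves at unit speed from $x_0$ to a nearby point $y$ and then stays there. This gives
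\[
0\le\eta T\big(V_\gamma(y)-V_\gamma(x_0)\big)+O(|y-x_0|).
\]
As $V_\gamma$ is bounded, $x_0$ belongs, for some integer $M\ge1$, to the closed set
\[
\mathcal N_M=\{x:V_\gamma(y)\ge V_\gamma(x)-M|y-x|\text{ for all }y\in\RR\}.
\]
The function $V_\gamma$ is $M$-Lipschitz on $\mathcal N_M$. Suppose that $\mathcal N_M$ has a density point $x$, and let $\Omega$ be the interval of length $l$ centered at $x$. As $l\to0$, every point of $\Omega$ is within $o(l)$ of $\mathcal N_M\cap\Omega$. By H\"older continuity, the oscillation of $V_\gamma$ on $\Omega$ is at most $Ml+o(l^\gamma)$. This contradicts Lemma~\ref{lem:weier}. Hence $\mathcal N=\bigcup_M\mathcal N_M$ is a null set, and it depends only on $\gamma$.
\end{proof}

\begin{proposition}[The bound $r^2$ is attained]
\label{prop:sharp}
For every $\lambda\in(0,1)$, there are data and a time-independent perturbation $\varphi$ such that the mixed individual model has an equilibrium with $\dot m>0$, and $\liminf_{r\to0}r^{-2}Q_\Omega(\varphi;r)>0$ for every interval $\Omega\subset m([0,T])$.
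\end{proposition}

\begin{proof}
We take $b_\alpha=c_\alpha=c_X=c_\mu=c_T=1$, $b_\mu=2/\lambda$ and $b_X=-\theta b_\mu$. Then~\eqref{eq:mi} becomes
\[
E(z)=\int_0^T\big(\tfrac12(\dot z-2m)^2+U(z)\big)dt+\tfrac12z(T)^2,
\]
where $U(x)=\frac{1+\theta}{2}x^2+\theta\varphi(x)$. Let
\[
v(x)=1+\varepsilon\sin(x-1)V_{1/2}(x),\qquad P(x)=\int_1^xv(y)dy,
\]
with $\varepsilon>0$ so small that $\frac12\le v\le\frac32$. We first define $\varphi$ by requiring $U=\frac12v^2-2P$, and we make it bounded at the end. Let $m:\RR\to\RR$ solve $\dot m=v(m)$ with $m(T)=1$, and take $m(0)$ as the initial mean. Below, $T\le1$ and the constants do not depend on $T$.

Every $z\in m+H$ can be written as $z(t)=m(t+\zeta(t))$ with $\zeta\in H$, and then $\dot z-v(z)=v(z)\dot\zeta$. Integrating $m\dot z$ by parts and completing the square, we get
\begin{align*}
E(z)-E(m)={}&\int_0^T\big(\tfrac12v(z)^2\dot\zeta^2-R\big)dt+\tfrac12(z(T)-1)^2\\
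&+P(z(T))-(z(T)-1),
\end{align*}
where $R=2\big(P(z)-P(m)-\dot m(z-m)\big)$. The last line is $O(\zeta(T)^2)$, since $|v(x)-1|\le C|x-1|$. Let $Y$ be a primitive of $\dot m^2$. Then
\begin{align*}
R(t)={}&2\int_t^{t+\zeta}\dot m(u)(\dot m(u)-\dot m(t))du\\
={}&\int_t^{t+\zeta}(\dot m(u)-\dot m(t))^2du\\
&+Y(t+\zeta)-Y(t)-\zeta\dot Y(t).
\end{align*}
The last integral is $O(\zeta^2)$, because $\dot m$ is $\frac12$-H\"older on $\RR$. The terms in $Y$ equal $\dot\Xi-\dot\zeta\,(Y(t+\zeta)-Y(t))$, where
\[
\Xi(t)=\int_t^{t+\zeta(t)}(Y(u)-Y(t))du=O(\zeta(t)^2).
\]
Since $Y$ is Lipschitz and $\sup|\zeta|\le\sqrt T\|\zeta\|$, we obtain
\begin{align*}
E(z)-E(m)\ge{}&\tfrac18\|\zeta\|^2-C\zeta(T)^2\\
&-C\int_0^T(\zeta^2+|\zeta\dot\zeta|)dt\\
\ge{}&(\tfrac18-3CT)\|\zeta\|^2.
\end{align*}
Thus $m$ minimizes $E$ when $T$ is small.

The function $\varphi$ is bounded above, since $U$ grows at most linearly. We replace it by $\max(\varphi,-M)$, with $M$ so large that nothing changes on $m([0,T])$. This leaves $E(m)$ unchanged and does not decrease $E(z)$, so $m$ is an equilibrium mean for a bounded perturbation. On $m([0,T])$, the function $\varphi-v^2/(2\theta)$ is $C^1$. On each compact subinterval where $\sin(x-1)\ne0$, we therefore have
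\[
|\varphi(x)-\varphi(y)|\ge C^{-1}|V_{1/2}(x)-V_{1/2}(y)|-C|x-y|.
\]
We conclude by Lemma~\ref{lem:weier}.
\end{proof}

\subsection{Generic nonexistence}
\label{sec:generic}

Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing and concave, so that $r/\omega(r)$ is non-decreasing. Let $\cX_\omega$ be the Banach space obtained by completing $\cD$ for the norm
\[
\|\varphi\|_\omega=\|\varphi\|_\infty+\|\nabla\varphi\|_\infty+\sup_{\xi\ne\xi'}\frac{|\nabla\varphi(\xi)-\nabla\varphi(\xi')|}{\omega(|\xi-\xi'|)},
\]
where $\nabla$ is the gradient in $\xi=(t,x)$. The choice $\omega=1$ gives the $C^1$ topology, and $\omega(r)=r^\gamma$ gives the $C^{1,\gamma}$ topology.

\begin{theorem}[Generic nonexistence]
\label{the:generic}
Fix any data, and assume that $r/\omega(r)\to0$ as $r\to0$. Then the set of $\varphi\in\cX_\omega$ for which there is no equilibrium for any $s\in(0,1)$ is a dense $G_\delta$ subset of $\cX_\omega$.
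\end{theorem}

If the assumption on $\omega$ fails, then $\omega(r)\le Cr$, and Proposition~\ref{prop:exist} gives equilibria on a ball of $\cX_\omega$. In the mixed population model, this requires the LQ equilibrium to exist and be unique for some $p\in(0,1)$. The standing assumption on the drift is needed as well. If $b_\mu=0$, respectively $b^{\rm NC}_\mu=0$, then~\eqref{eq:mi}, respectively~\eqref{eq:mp}, does not depend on $m$, and each of its minimizers is an equilibrium.

\begin{proof}
Let $\mathcal U_n$ be the set of $\varphi\in\cX_\omega$ with no equilibrium in $\cE_n$. It is open by Lemma~\ref{lem:closed}.i, and the set in the statement is $\bigcap_n\mathcal U_n$. By Baire's theorem, it suffices to approximate a given $\varphi\in\cD$ by elements of $\mathcal U_n$. We write $F$ for the restriction of $F^\varphi$ to $\cE$, and $Z=F^{-1}(0)\cap\cE_n$. This set is compact by (P2).

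The plan is to arrange that $Z$ lies on finitely many smooth curves, and then to send a small, nearly rough wave across the paths that make up each curve.

\textbf{Step 1: transversality.} We claim that, after an arbitrarily small change of $\varphi$ within $\cD$,
\begin{equation}
\label{eq:transv}
DF(e)\text{ is onto and }\partial_sF^\varphi(e)\neq0\quad\text{for all }e\in Z.
\end{equation}
Choose $\chi\in C_c^\infty(\RR)$ such that $\chi(x)=x$ on the range of every path with $\|m\|_{H^1}\le n+1$. For $\eta\in C^\infty([0,T])$, define $\hat\eta\in H$ by $\langle\hat\eta,v\rangle=\int_0^T\eta v\,dt$. Adding $\eta(t)\chi(x)$ to $\varphi$ changes $F$ into $F+\hat\eta$ on $\{\|m\|_{H^1}<n+1\}$. The map $\eta\mapsto\hat\eta$ is injective and has dense range.

The set $\Gamma=\{e\in\cE_n:\partial_sF^\varphi(e)=0\}$ does not depend on $\varphi$. It is compact, by (P2) for $\partial_sF^\varphi$. Near each of its points, it lies in a finite-dimensional submanifold. Indeed, by (P1), we can compose $\partial_sF^\varphi$ with the projection onto the range of its differential at that point and apply the implicit function theorem. Consequently $F(\Gamma)$ has finite Hausdorff dimension.

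By (P1) and the compactness of $Z$, there is a finite-dimensional space $\cY\subset C^\infty([0,T])$ such that $(e,\eta)\mapsto F(e)+\hat\eta$ is a submersion on $O\times\cY$, where $O$ is an open neighborhood of $Z$ in $\cE\cap\{\|m\|_{H^1}<n+1\}$. We enlarge $\cY$ so that its dimension exceeds that of $F(\Gamma)$. The zero set of this submersion is a smooth manifold of dimension $\dim\cY+1$. We apply Sard's theorem to its projection onto $\cY$. For almost every $\eta\in\cY$, it follows that $DF(e)$ is onto at every $e\in O$ with $F(e)=-\hat\eta$. Also, $-\hat\eta\notin F(\Gamma)$ for almost every $\eta\in\cY$. By (P2), all solutions of $F(e)=-\hat\eta$ in $\cE_n$ lie in $O$ when $\eta$ is small. This proves the claim, and we now assume~\eqref{eq:transv}. If $Z$ is empty, then $\varphi\in\mathcal U_n$ and we are done.

\textbf{Step 2: coordinates along the stationary paths.} Fix a point of $Z$. By (P1), \eqref{eq:transv} and the inverse function theorem, there is a real function $r(e)$ such that $e\mapsto(r(e),F(e))$ is a smooth diffeomorphism from a neighborhood of this point onto a neighborhood of $0$ in $\RR\times H$. Let $e^r=(s^r,m^r)$ be the preimage of $(r,0)$.

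By~\eqref{eq:F}, the equation $F=0$ expresses $\dot m$ as a smooth $H^j$-valued function of $(s,m)\in(0,1)\times H^j$, for each $j\ge1$. By induction, $r\mapsto m^r$ is smooth with values in every $H^j$. In particular, $m^r(t)$ is smooth in $(t,r)$.

At $r=0$, the function $\partial_rm^r$ is not identically zero. Otherwise the non-zero vector $\partial_re^r\in\ker DF$ would point in the direction of $s$, contradicting~\eqref{eq:transv}. After rescaling $r$, there is thus a compact interval $I\subset(0,T)$ such that
\[
\partial_rm^r(t)\neq0\qquad\text{for }(t,r)\in I\times[-1,1].
\]
The map $(t,r)\mapsto(t,m^r(t))$ is a diffeomorphism of this rectangle onto its image. On the image, we define a smooth function $\Theta$ by $\Theta(t,m^r(t))=r$. On a small open neighborhood of the chosen point of $Z$, we also have
\begin{equation}
\label{eq:error}
|r(e)|\le\tfrac12,\qquad\|e-e^{r(e)}\|\le C\|F(e)\|.
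\end{equation}

We cover $Z$ by finitely many such neighborhoods $O_i$, with associated intervals $I_i$ and functions $\Theta_i$. Passing to subintervals, we may assume that the $I_i$ are pairwise disjoint. Let $I_i'$ be an open interval whose closure lies in the interior of $I_i$. Choose a smooth function $\zeta_i$ with values in $[0,1]$, supported in the interior of the image of $I_i\times[-1,1]$, and equal to one near the image of $\overline{I_i'}\times[-\frac12,\frac12]$.

\textbf{Step 3: the perturbation.} Let $V=V_{1/4}$. For $\delta\in(0,1)$, let $V^\delta$ be a partial sum of its series. We let the number of terms tend to infinity as $\delta\to0$, so slowly that $\|V^\delta\|_{C^2}\,\delta/\omega(\delta)\to0$. For a speed $c>0$ to be chosen, define $\psi_\delta\in\cD$ by
\[
\psi_\delta(t,x)=\delta^2\sum_i\zeta_i(t,x)\,V^\delta\Big(\frac{\Theta_i(t,x)}{\delta}-ct\Big).
\]
We have $\|\psi_\delta\|_\infty\le C\delta^2$, where $C$ \textit{does not depend on $c$}. For fixed $c$, we also have
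\[
\|\nabla\psi_\delta\|_\infty\le C_c\delta\|V^\delta\|_{C^2},\qquad\|\nabla^2\psi_\delta\|_\infty\le C_c\|V^\delta\|_{C^2}.
\]
Since $\sup_{r>0}\min(r,\delta)/\omega(r)=\delta/\omega(\delta)$, it follows that $\|\psi_\delta\|_\omega\to0$. It remains to show that, if $c$ is large, then $\varphi+\psi_\delta\in\mathcal U_n$ for all small $\delta$.

\textbf{Step 4: rescaling.} Suppose that $e_\delta=(s_\delta,m_\delta)\in\cE_n$ is an equilibrium for $\varphi+\psi_\delta$, along a sequence $\delta\to0$. By Lemma~\ref{lem:closed}.ii, $\|F(e_\delta)\|\le C\delta$. By (P2), a subsequence converges to a point $e_*=(s_*,m_*)$ of $Z\cap O_i$ for some $i$. We drop the index $i$ and put $r_\delta=r(e_\delta)$ and $r_*=r(e_*)$. By~\eqref{eq:error},
\[
e_\delta=e^{r_\delta}+\delta(\varsigma_\delta,u_\delta),
\]
where $(\varsigma_\delta,u_\delta)$ is bounded in $\RR\times H^1$, and $\|u_\delta\|_\infty\le C_1$ with $C_1$ independent of $c$ and $i$. Along a further subsequence, $\varsigma_\delta\to\varsigma$, $u_\delta\to u$ uniformly and weakly in $H^1$, and $r_\delta/\delta\to\vartheta$ modulo $2\pi$.

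Since $F(e^{r_\delta})=0$, the quotient $F(e_\delta)/\delta$ converges weakly to $DF(e_*)(\varsigma,u)$. Write $\kappa=\kappa_{s_*}$ and $\beta=\beta_{s_*}$. Let $v\in H^1$ have compact support in $I'$. By~\eqref{eq:F},
\[
\frac{\langle F(e_\delta),v\rangle}{\delta}\to\int_{I'}\big(\kappa\dot u\dot v+\tilde\nu uv+(\beta u+\tilde S)\dot v\big)dt.
\]
Here $\tilde\nu(t)=\nu_{s_*}+\partial_x^2\varphi(t,m_*(t))$, and
\[
\tilde S=S_{s_*}[u]-S_{s_*}[0]+\varsigma\frac{d}{dt}\partial_sF^\varphi(e_*).
\]
As $m_*$ is smooth, $\tilde\nu$ is smooth and $\tilde S\in H^2$. Taylor's formula gives
\begin{align*}
&\cJ^\varphi_{s_\delta}(m_\delta+\delta v;m_\delta)-\cJ^\varphi_{s_\delta}(m_\delta;m_\delta)\\
&\quad=\delta\langle F(e_\delta),v\rangle+\frac{\delta^2}{2}\int_{I'}(\kappa\dot v^2+\tilde\nu v^2)dt+o(\delta^2).
\end{align*}
Let $A(t)=\partial_rm^r(t)|_{r=r_*}$. Uniformly on $I'$,
\[
\frac{\Theta(t,m_\delta+\delta v)}{\delta}=\frac{r_\delta}{\delta}+\frac{u+v}{A}+o(1).
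\]
For small $\delta$, the cutoff $\zeta$ equals one at these points and the other cutoffs vanish. Moreover, $V^\delta\to V$ uniformly. We divide the equilibrium inequality for the deviation $m_\delta+\delta v$ by $\delta^2$ and let $\delta\to0$. This shows that $u$ minimizes
\begin{equation}
\label{eq:limit}
\begin{aligned}
y\mapsto\int_{I'}\Big(&\frac\kappa2\dot y^2+\frac{\tilde\nu}{2}y^2+(\beta u+\tilde S)\dot y\\
&+V\Big(\vartheta+\frac yA-ct\Big)\Big)dt
\end{aligned}
\end{equation}
with respect to compactly supported variations.

\textbf{Step 5: conclusion.} Put $B(t)=A(t)(ct-\vartheta)$, and substitute $y=Az+B$ and $u=Aw+B$ in~\eqref{eq:limit}. The kinetic term becomes
\[
\tfrac12\kappa A^2\dot z^2+\kappa A(\dot Az+\dot B)\dot z+\tfrac12\kappa(\dot Az+\dot B)^2.
\]
Integration by parts turns the middle term into a smooth function of $(t,z)$. Up to a term independent of $z$, the coupling $(\beta u+\tilde S)\dot y$ becomes
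\[
(\beta A^2w+\beta AB+A\tilde S)\dot z+(\beta u+\tilde S)\dot Az.
\]
Integration by parts turns the last term into $\dot z$ times a function in $H^2(I')$. The boundary terms are unaffected by compactly supported variations. Hence Lemma~\ref{lem:shift} applies to $w$, with coefficients $\kappa A^2>0$ and $\beta A^2\neq0$.

By Lemma~\ref{lem:weier}, the bound $Q_\Omega(V;r)=O(r^2)$ fails on every interval. Thus $w=\vartheta+u/A-ct$ is constant on $I'$. Since $\|u\|_\infty\le C_1$, this implies
\[
c\,|I'|\le\frac{2C_1}{\min_{I\times[-1,1]}|\partial_rm^r(t)|}.
\]
Neither $I'$ nor the right-hand side depends on $c$. We choose $c$ so large that this inequality fails for each of the finitely many indices $i$, and we obtain a contradiction.
\end{proof}

On compact ranges of $s$, the examples can be taken smooth and are robust.

\begin{corollary}[Smooth examples]
Let $\omega$ be as in Theorem~\ref{the:generic}, and let $K\subset(0,1)$ be compact. Assume that the unperturbed model has a unique equilibrium for every $s\in K$, as is always true in the mixed individual model. Then there is $\varphi\in\cD$, with $\|\varphi\|_\omega$ arbitrarily small, for which no equilibrium exists for any $s\in K$. The same holds for all perturbations sufficiently close to $\varphi$ in the uniform norm.
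\end{corollary}

\begin{proof}
As in the proof of Proposition~\ref{prop:exist}.iii, the linear part of $F^0(s,\cdot)$ is invertible on $H$ for $s\in K$. Its inverse is uniformly bounded, by continuity in $s$. Lemma~\ref{lem:closed}.ii, applied with $\varphi=0$, shows that for a uniformly bounded family of perturbations, all equilibria with $s\in K$ lie in a single $\cE_n$. By the proof of Lemma~\ref{lem:closed}.i, the perturbations with no equilibrium for $s\in K$ therefore form an open set for the uniform norm. By Theorem~\ref{the:generic}, this set meets every ball of $\cX_\omega$, and $\cD$ is dense in $\cX_\omega$.
\end{proof}

We stress that the first order conditions do not detect this failure. In the mixed individual model, let $\lambda\in(0,1)$ and $\varphi\in\cX_\omega$. The affine map $F^0(\lambda,\cdot)$ is invertible on $\bar\mu(\lambda)+H$, and $F^\varphi-F^0$ is continuous with relatively compact range. By Schauder's theorem, $F^\varphi(\lambda,m)=0$ has a solution. For generic $\varphi$, none of these solutions is an equilibrium.

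\section{Conclusion \& Future Work}

We have shown that the existence theory of the scalar LQ mixed mean field games depends on Lipschitz control of the gradient of the cost of the commons. A unique equilibrium survives perturbations that are small in this sense. For every weaker concave modulus, a generic time-dependent perturbation leaves equilibria only in the two pure regimes. For time-independent perturbations, half a derivative is necessary wherever the equilibrium mean moves, and this bound is attained.

Our results concern the equilibria of~\cite{DL24}, in which the mean field is deterministic and all agents of a given type use the same control. A first question is which weaker notion restores existence, for instance one in which identical agents split into groups or the cooperative agents randomize jointly. A second is how the finite population games behave when the mean field model has no equilibrium. Finally, we do not know whether nonexistence is generic among time-independent perturbations whose H\"older exponent lies between $\frac12$ and $1$.

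\begin{thebibliography}{99}

\bibitem{CD}
R.~Carmona and F.~Delarue, {\em Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem{Lacker}
D.~Lacker, ``Mean field games via controlled martingale problems: Existence of Markovian equilibria,'' {\em arXiv:1404.2642}, 2014.

\bibitem{DL24}
G.~Dayan{\i}kl{\i} and M.~Lauri\`ere, ``How can the tragedy of the commons be prevented?: Introducing linear quadratic mixed mean field games,'' {\em arXiv:2409.08235}, 2024.

\bibitem{DL25}
G.~Dayan{\i}kl{\i} and M.~Lauri\`ere, ``Cooperation, competition, and common pool resources in mean field games,'' {\em arXiv:2504.09043}, 2025.

\bibitem{CDS}
H.~Cao, G.~Dayan{\i}kl{\i}, and X.~Shi, ``Inverse learning of the altruism and cost level in mixed-individual mean field games,'' {\em arXiv:2609.13469}, 2026.

\bibitem{Angiuli}
A.~Angiuli, N.~Detering, J.-P. Fouque, M.~Lauri\`ere, and J.~Lin, ``Reinforcement learning algorithm for mixed mean field control games,'' {\em Journal of Machine Learning}, vol.~2, no.~2, pp.~108--137, 2023.

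\bibitem{CLSY}
Z.~Cao, M.~Lauri\`ere, A.~Shi, and J.~Yang, ``Extended mean field control games with moment interactions: General framework and linear-quadratic model,'' {\em arXiv:2609.12687}, 2026.

\bibitem{CDDL}
R.~Carmona, G.~Dayan{\i}kl{\i}, F.~Delarue, and M.~Lauri\`ere, ``From Nash equilibrium to social optimum and vice versa: a mean field perspective,'' {\em arXiv:2312.10526}, 2023.

\bibitem{RS}
J.~Roberts and H.~Sonnenschein, ``On the foundations of the theory of monopolistic competition,'' {\em Econometrica}, vol.~45, no.~1, pp.~101--113, 1977.

\bibitem{BN}
A.~Bressan and K.~T. Nguyen, ``Generic properties of first order mean field games,'' {\em arXiv:2210.14643}, 2022.

\bibitem{BGH}
G.~Buttazzo, M.~Giaquinta, and S.~Hildebrandt, {\em One-dimensional Variational Problems: An Introduction}. Oxford University Press, 1998.

\bibitem{Smale}
S.~Smale, ``An infinite dimensional version of Sard's theorem,'' {\em American Journal of Mathematics}, vol.~87, no.~4, pp.~861--866, 1965.

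\bibitem{BSYY}
A.~Bensoussan, K.~Sung, S.~C.~P. Yam, and S.-P. Yung, ``Linear-quadratic mean field games,'' {\em Journal of Optimization Theory and Applications}, vol.~169, pp.~496--529, 2016.

\bibitem{Hardy}
G.~H. Hardy, ``Weierstrass's non-differentiable function,'' {\em Transactions of the American Mathematical Society}, vol.~17, no.~3, pp.~301--325, 1916.

\end{thebibliography}

\end{document}
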